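\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}[theorem]

\newcommand{\kkk}{\mathbf{K}}
\newcommand{\kft}{\mathbf{K4.3}}
\newcommand{\sft}{\mathbf{S4.3}}
\newcommand{\sfive}{\mathbf{S5}}
\newcommand{\diff}{\mathbf{Diff}}
\newcommand{\LQ}{\mathsf{Log}(\mathbb Q,<)}
\newcommand{\Dh}{\Diamond_0}
\newcommand{\Dv}{\Diamond_1}
\newcommand{\Bh}{\Box_0}
\newcommand{\Bv}{\Box_1}
\newcommand{\age}{\operatorname{age}}
\newcommand{\core}{\operatorname{core}}
\newcommand{\alp}{\operatorname{alph}}
\newcommand{\enc}{\operatorname{enc}}
\newcommand{\ph}{\operatorname{ph}}
\newcommand{\step}[1]{\overset{#1}{\longrightarrow}}
\newcommand{\seg}[1]{\overset{#1}{\Longrightarrow}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Deciding the Commutators of $\kft$, $\sft$\\
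and the Logic of the Rationals with $\kkk$ and $\sfive$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $L$ be one of the `linear' modal logics $\kft$, $\sft$ and $\LQ$. The products $L\times\kkk$ and $L\times\sfive$ have long been known to be decidable. For the commutators $[L,\kkk]$ and $[L,\sfive]$, where the two modalities are only required to commute and be confluent, Kurucz showed that the finite model property fails, and left the decision problem open. We prove that all six commutators are decidable. We also prove that the three logics $[L,\kkk]$ cannot be decided in primitive recursive, or even multiply recursive, time. This holds already for formulas in which the $\kkk$-modality is not nested. The procedure for $[L,\kkk]$ rests on a well-quasi-ordered system of finite descriptions of the closed chains in the canonical frame.
\end{abstract}

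\section{Introduction}\label{intro}

A relation $R$ is \emph{weakly connected} if any two distinct $R$-successors of a point are $R$-comparable. Together with transitivity, this is the trace that linear time leaves in a modal language. Its best-known logics are $\kft$, $\sft$, and the logic $\LQ$ of the rational order. We study the decision problem for combinations of these logics with a second, interacting modality.

There are two standard ways of forming such a combination of logics $L_0$ and $L_1$. The \emph{product} $L_0\times L_1$ is the logic of Cartesian products of their frames. The \emph{commutator} $[L_0,L_1]$ is axiomatised by $L_0$ for $\Bh$, $L_1$ for $\Bv$, and
\[
\Bv\Bh p\to \Bh\Bv p,\qquad \Bh\Bv p\to \Bv\Bh p,\qquad \Dh\Bv p\to \Bv\Dh p .
\]
On frames $(W,R_0,R_1)$, these three axioms say the following:
\begin{align*}
&\text{(lcom)} && xR_0yR_1z\ \to\ \exists u\ xR_1uR_0z,\\
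&\text{(rcom)} && xR_1yR_0z\ \to\ \exists u\ xR_0uR_1z,\\
&\text{(conf)} && xR_1y\land xR_0z\ \to\ \exists u\,(yR_0u\land zR_1u).
\end{align*}
The commutator is always contained in the product; see \cite{GS98,gkwz03} for the general theory. The earlier results closest to ours are these.

(I) For Horn axiomatisable components the two constructions agree, and filtration gives decidability in many cases \cite{GS98}. Weak connectedness is not a Horn property. In fact, $\kft\times\kkk$ is not finitely axiomatisable \cite{KM12}, and so differs from $[\kft,\kkk]$.

(II) The products of $\kft$, $\sft$ and $\LQ$ with $\kkk$ and with $\sfive$ are decidable \cite{Reynolds97,Wolter00,gkwz03}. The proofs assemble models from finitely many mosaics of explicitly bounded size.

(III) Kurucz \cite{Kurucz17} proved that none of the six corresponding commutators has the finite model property. The first open problem in \cite[Section~5]{Kurucz17} asks whether they can be shown decidable by mosaic-style arguments.

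(IV) Close relatives are undecidable. Examples are $[\kft,\mathbf{K4}]$ \cite{gkwz05} and $[\kft,\diff]$ \cite{HK15}, where $\diff$ is the logic of inequality. On the other hand, Hampson \cite{Hampson18} decides $[\diff,\diff]$ by an exponential reduction to the strictly larger logic $\diff\times\diff$.

(V) Some products with \emph{expanding domains}, over flows of time without infinite ascending chains, are decidable but not primitive recursive \cite{gkwz06}. There one half of commutativity is dropped, and finite models suffice.

\medskip
We show that the six commutators in (III) are decidable. With $\sfive$, a suitable notion of quasimodel does the job. With $\kkk$, mosaics of primitive recursively bounded size cannot give a decision procedure, because we show that these logics are not primitive recursive. The reason is that $R_1$ may link two $R_0$-chains with a delay. The part of one chain that the other has not yet `used' then behaves like a lossy channel.

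The use of well-quasi-orders for decidability and of lossy channels for hardness follows \cite{gkwz06}. Our logics, however, have full commutativity and can force infinite chains. So the main task is to find finite certificates for necessarily infinite models. We build an $R_0$-chain backwards, inside the canonical frame, and describe each stage by a finite object. Two rules then replace a limit stage: one repeats a finite part of the construction forever, and the other moves everything that has been skipped into a single cluster.

Section~\ref{defs} fixes notation and recalls the tools we use. Section~\ref{results} states the results, Section~\ref{proofs} proves them, and Section~\ref{disc} lists some remaining questions.

\section{Frames, types and well-quasi-orders}\label{defs}

Throughout, $L$ is one of $\kft$, $\sft$ and $\LQ$. The frames for $\kft$ are the transitive and weakly connected ones. Those for $\sft$ are in addition reflexive, and those for $\LQ$ are in addition serial and dense \cite{Goldblatt87}. All three logics have finite Sahlqvist axiomatisations. Hence $[L,\kkk]$ and $[L,\sfive]$ are recursively enumerable and canonical, and their frame classes are first-order definable \cite{BRV01}.

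We write $R_i(x)$ and $R_i(X)$ for the sets of $R_i$-successors of a point $x$ and of a set $X$, and put $R_0^+(x)=\{x\}\cup R_0(x)$. We say that $x$ \emph{sees} $y$ if $xR_0y$. A \emph{cluster} is a maximal non-empty set of reflexive points that all see each other. A \emph{root} of a set $X$ is a point of $X$ that sees all its other points, and a \emph{top} of $X$ is a point of $X$ seen by all its other points.

We take $\neg,\land,\Dh,\Dv$ as primitive. Given a formula $\varphi$, a \emph{type} is a set of subformulas of $\varphi$ that respects the Booleans. Let $\Sigma$ be the set of types, and let $\lambda(x)$ be the type of a point $x$ in a model. For $a,b\in\Sigma$ and $H,\Gamma,\Delta\subseteq\Sigma$, we say that
\begin{itemize}
\item $a$ \emph{fits} $H$ if, for every subformula $\Dh\psi$, we have $\Dh\psi\in a$ iff $\psi\in\bigcup H$;
\item $a\rhd b$ if, for every subformula $\Dv\psi$, $\psi\in b$ implies $\Dv\psi\in a$;
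\item $\Delta$ \emph{covers} $\Gamma$ if for every $a\in\Gamma$ there is $b\in\Delta$ with $a\rhd b$.
\end{itemize}
A \emph{chain} is a finite, possibly empty, sequence $x_1,\dots,x_k$ in which each $x_{i+1}$ sees $x_i$. So chains are listed from the top down. The \emph{age} of a set $X$ is
\[
\age(X)=\{\lambda(x_1)\dots\lambda(x_k): x_1,\dots,x_k\text{ is a chain in }X\}.
\]
Let $\sqsubseteq$ be the (scattered) subword order, and $\mathcal D$ the set of non-empty subword-closed subsets of $\Sigma^*$. Every age is in $\mathcal D$, and $\mathcal D$ is closed under concatenation. By Higman's lemma \cite{Higman52}, the members of $\mathcal D$ are regular, and we represent them by finite automata. For $I\in\mathcal D$, let $\alp(I)$ be the set of letters occurring in $I$.

A quasi-order is a \emph{well-quasi-order} (wqo) if every infinite sequence has an infinite weakly increasing subsequence. We use the following facts about \emph{better-quasi-orders} (bqo) \cite{NW68,Marcone01}. Every bqo is a wqo. Finite quasi-orders and $(\Sigma^*,\sqsubseteq)$ are bqos. Finite products of bqos are bqos, and the downward closed subsets of a bqo form a bqo under inclusion.

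A \emph{lossy channel system} (with one channel) has finitely many control states, an initial state $q_0$, a finite message alphabet $M$, and transitions of the forms $(q,!c,q')$ and $(q,?c,q')$, where $c\in M$. The first \emph{writes} $c$: it leads from a configuration $(q,u)$ to any $(q',u')$ with $u'\sqsubseteq uc$. The second \emph{reads} $c$: it leads from $(q,u)$ to any $(q',u')$ with $cu'\sqsubseteq u$. The system \emph{terminates} if it has no infinite computation from $(q_0,\eps)$. Termination is decidable, but not in primitive recursive time \cite{Schnoebelen02}, and not even in multiply recursive time \cite{CS08}. (The reduction of several channels to one is in \cite{Schnoebelen02}.)

\section{Results}\label{results}

\begin{theorem}\label{t:k}
If $L$ is $\kft$, $\sft$ or $\LQ$, then $[L,\kkk]$ is decidable.
\end{theorem}

Our lower bound applies to a whole interval of logics.

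\begin{theorem}\label{t:hard}
From a lossy channel system $S$ one can compute in polynomial time a formula $\varphi_S$, without nested occurrences of $\Dv$, such that for every logic $\Lambda$ with $[\kft,\kkk]\subseteq\Lambda\subseteq[\sft,\kkk]$,
\[
\neg\varphi_S\in\Lambda\qquad\text{iff}\qquad S\text{ terminates}.
\]
\end{theorem}

As $\kft\subseteq\LQ\subseteq\sft$, we obtain:

\begin{corollary}
The logics $[\kft,\kkk]$, $[\sft,\kkk]$ and $[\LQ,\kkk]$ are decidable, but not in multiply recursive time.
\end{corollary}

The remaining three cases of the problem in \cite{Kurucz17} are much easier.

\begin{theorem}\label{t:sfive}
If $L$ is $\kft$, $\sft$ or $\LQ$, then $[L,\sfive]$ is decidable.
\end{theorem}

\section{Proofs}\label{proofs}

\begin{proof}[Proof of Theorem~\ref{t:k}]
Since $[L,\kkk]$ is recursively enumerable, it is enough to show that the satisfiable formulas are recursively enumerable too. Fix $\varphi$, and let $(W,R_0,R_1)$ be the canonical frame of $[L,\kkk]$ in the variables of $\varphi$, with its canonical valuation.

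\medskip\noindent\textbf{Lines.}
In the Stone topology, $W$ is compact and metrisable, $\lambda$ is locally constant, and the $R_i$ are closed relations. For closed sets, write $X_k\to X$ if for every formula $\chi$ and all large enough $k$, $\chi$ holds somewhere in $X_k$ iff it holds somewhere in $X$. This is convergence in the Vietoris topology, whose use in modal logic goes back to \cite{Esakia74}. We need the following standard properties.
\begin{itemize}
\item Every sequence of closed sets has a convergent subsequence, and limits preserve inclusions. An increasing sequence converges to the closure of its union, and a decreasing one to its intersection.
\item If $X_k\to X$, then every point of $X$ is a limit of points $x_k\in X_k$, and all accumulation points of such sequences lie in $X$.
\item If $X$ is closed then so is $R_i(X)$. If $X_k\to X$ then $R_i(X_k)\to R_i(X)$, since $\chi$ holds somewhere in $R_i(X)$ iff $\Diamond_i\chi$ holds somewhere in $X$.
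\end{itemize}

A \emph{line} is a closed, possibly empty, set $U$ such that $R_0(U)\subseteq U$ and any two distinct points of $U$ are $R_0$-comparable. The sets $R_0(x)$ and $R_0^+(x)$ are lines. The \emph{core} of a line $U$ is
\[
\core(U)=\{x\in U: R_0(x)=U\}.
\]
It is either empty or a cluster. By (rcom), $R_1(U)$ is closed under $R_0$.

A line $V\subseteq R_1(U)$ is a \emph{companion} of $U$ if it contains an $R_1$-successor of every point of $U$. By (rcom) and (conf), if $xR_1y$ then $R_0(y)$ is a companion of $R_0(x)$, and $R_0^+(y)$ is a companion of $R_0^+(x)$. A \emph{branch} of $U$ is a maximal non-empty line contained in $R_1(U)$. A point $y\in R_1(U)$ is \emph{free for} $U$ if $R_0(y)$ is a companion of $U$. For a companion $V$ of $U$, we put
\[
Q(U,V)=\age\{y\in V: y\text{ is free for }U\}.
\]
Free points can serve as $R_1$-successors of points added below $U$, and $Q(U,V)$ is the `channel' mentioned in the introduction.

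\begin{lemma}\label{l:lines}
Let $U$ be a line.
\begin{itemize}
\item[\rm(i)] Every non-empty closed subset of $U$ has a root and a top.
\item[\rm(ii)] If $U\subseteq U'\subseteq U''$ are lines, then every point of $U'\setminus U$ sees all of $U$, and $\age(U''\setminus U)=\age(U'\setminus U)\,\age(U''\setminus U')$.
\item[\rm(iii)] Every non-empty line in $R_1(U)$ is contained in a branch of $U$. If $x$ is a root of $U$, then every branch $V$ equals $R_0^+(y)$ for some $y\in R_1(x)$, and so is a companion of $U$. If $x\in\core(U)$, then $y$ can be chosen in $\core(V)$.
\item[\rm(iv)] Let $V$ be a companion of $U$, let $C=\core(U)\ne\emptyset$, and let $z$ be a top of $V\cap R_1(C)$. Then $z$ is free for $U$ and lies in a cluster $D$ such that $\lambda(D)$ covers $\lambda(C)$. Every point of $V$ that is free for $U$ sees $z$.
\end{itemize}
\end{lemma}

\begin{proof}
Item (i) holds for finite subsets, and follows in general by compactness. Item (ii) is immediate.

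(iii) The closure of the union of a nested family of lines is a line, so Zorn's lemma gives the first statement. Let $y'$ be a root of $V$. Either $xR_1y'$, and we take $y=y'$, or (lcom) gives $y\in R_1(x)$ that sees $y'$. The second option is always available if $x\in\core(U)$. By maximality, $V=R_0^+(y)$.

(iv) We have $xR_1z$ for some $x$ with $R_0(x)=U$, so $z$ is free. Thus $z$ sees an $R_1$-successor of each point of $C$. As $z$ is a top, these successors lie in a cluster with $z$. Any free point of $V$ sees a point of $V\cap R_1(C)$, and therefore sees $z$.
\end{proof}

\noindent\textbf{States.}
We define sets $N_n$ of \emph{nodes} and $S_n$ of \emph{states} by recursion. Let $N_0=\emptyset$ and $N_{n+1}=\mathcal D\times S_n$. Let $S_n$ consist of all tuples
\[
\sigma=(H,E,A,B),\qquad H,E\subseteq\Sigma,\quad A,B\text{ finite subsets of }N_n .
\]
We write $\sigma[\Gamma]$ for $(H,\Gamma,A,B)$. A line $U$ \emph{realises} $\sigma$, in symbols $U\models\sigma$, if
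\begin{itemize}
\item $\lambda(U)=H$ and $E\subseteq\lambda(\core(U))$;
\item for every $\nu\in A$ there is $V$ with $(U,V)\models\nu$;
\item every point of $R_1(U)$ lies in some $V$ such that $(U,V)\models\nu$ for some $\nu\in B$.
\end{itemize}
Here $(U,V)\models(J,\rho)$ means that $V$ is a companion of $U$, $J\subseteq Q(U,V)$, and $V\models\rho$. So $A$ describes companions that we \emph{may} use when extending $U$. The set $B$ describes companions that we \emph{must} extend, because of (lcom).

Put $(J,\rho)\preceq(J',\rho')$ if $J\subseteq J'$ and $\rho\preceq\rho'$. Put $(H,E,A,B)\preceq(H',E',A',B')$ if $H=H'$, $E\subseteq E'$, every node in $A$ is below a node in $A'$, and every node in $B'$ is above a node in $B$. The last two conditions are inclusions between downward closed sets: the downward closures of $A$ and $A'$, and the complements of the upward closures of $B$ and $B'$. By induction, all $N_n$ and $S_n$ are therefore countable bqos. Clearly, whatever realises a state or a node also realises all smaller ones.

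We say that $U$ has \emph{height at most} $n$ if $R_1^{n+1}(U)=\emptyset$. For $n>0$, its companions then have height at most $n-1$.

\begin{lemma}\label{l:states}
{\rm(i)} Let $U_k\to U$ and $V_k\to V$. If $U_k\models\sigma$ for all $k$, then $U\models\sigma$. If $(U_k,V_k)\models\nu$ for all $k$, then $(U,V)\models\nu$.

{\rm(ii)} Every line $U$ of height at most $n$ realises a greatest state $s_n(U)=(H,E,A,B)$ in $S_n$. Here $E=\lambda(\core(U))$. For $n>0$, writing
\[
\nu(U,V)=\bigl(Q(U,V),s_{n-1}(V)\bigr),
\]
we can choose $s_n(U)$ so that:
\begin{itemize}
\item $A$ consists of nodes $\nu(U,V)$ of companions $V$, and the node of every companion is below a node in $A$;
\item $B$ consists of nodes $\nu(U,V)$ of branches $V$, and the node of every branch is above a node in $B$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We use induction on the level of $\sigma$ and $\nu$. By the listed properties, being a line and being a companion are preserved in the limit, and $\lambda(U_k)=\lambda(U)$ for large $k$. A type in $E$, or a word in $J$, is witnessed for each $k$ by a fixed number of points. Along a subsequence these converge to witnesses for the limit, since $y_k\to y$ implies $R_0(y_k)\to R_0(y)$. For a node in $A$, take a convergent subsequence of the companions realising it. Finally, each $y\in R_1(U)$ is a limit of points $y_k\in R_1(U_k)$, and these lie in companions realising nodes in $B$. Along a subsequence, the node is constant and the companions converge to a line containing $y$.

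(ii) The case $n=0$ is clear. For $n>0$, by induction $(U,V)\models\nu$ iff $\nu\preceq\nu(U,V)$. Let $N$ be the countable set of nodes of companions of $U$. Every increasing sequence $\nu(U,V_k)$ has an upper bound in $N$: by (i), we can take the node of the limit of a convergent subsequence of the $V_k$. By Zorn's lemma, every element of $N$ is below a maximal one. As $N_n$ is a wqo, there are finitely many maximal elements up to equivalence, and we let $A$ be a set of representatives. Likewise, let $B$ represent the finitely many minimal nodes of branches. The branches cover $R_1(U)$, so $U\models s_n(U)$.

Suppose that $U\models(H',E',A',B')$. Then every node in $A'$ is below a node in $A$. A companion that contains a root of a branch equals that branch. So every branch realises a node in $B'$, and every node in $B$ is above a node in $B'$. Hence $(H',E',A',B')\preceq s_n(U)$.
\end{proof}

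By (i), the last condition in the definition of $U\models\sigma$ need only be checked on a dense subset of $R_1(U)$.

\medskip\noindent\textbf{A calculus for extending lines.}
There are three kinds of \emph{judgements} about states $\sigma,\tau\in S_n$. Let $a\in\Sigma$, $\emptyset\ne\Gamma\subseteq\Sigma$ and $I\in\mathcal D$. A judgement is \emph{true} if the corresponding statement holds for every line $U\models\sigma$:
\begin{itemize}
\item $\sigma\step{a}\tau$: there is $x\in W$ with $\lambda(x)=a$, $R_0(x)=U$ and $R_0^+(x)\models\tau$.
\item $\sigma\step{\Gamma}\tau$: there is a line $U'=U\cup C$ with $C\subseteq\core(U')$, $\lambda(C)=\Gamma$ and $U'\models\tau$.
\item $\sigma\seg{I}\tau$: there is a line $U'\supseteq U$ with $U'\models\tau$, $\lambda(U'\setminus U)\subseteq\alp(I)$, and\\ $I\subseteq\age\{x\in U':U\subseteq R_0(x)\}$.
\end{itemize}
We write $\vdash$ for derivability by the following seven rules, where $\sigma=(H,E,A,B)$.

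\begin{description}
\item[\rm\emph{Weakening.}] In any judgement, the left state may be increased and the right state decreased.
\item[\rm\emph{Idling.}] Derive $\sigma\step{a}\sigma$ if $a\in E$, and $\sigma\seg{I}\sigma$ if $I\subseteq E^*$.
\item[\rm\emph{Step.}] From $\sigma\step{a}\tau$ derive $\sigma\seg{\{\eps,a\}}\tau$. From $\sigma\step{\Gamma}\tau$ derive $\sigma\seg{\Gamma^*}\tau$.
\item[\rm\emph{Composition.}] From $\sigma\seg{I}\rho$ and $\rho\seg{I'}\tau$ derive $\sigma\seg{II'}\tau$.
\item[\rm\emph{Loop.}] From $\sigma\seg{I}\sigma$ derive $\sigma\seg{\Gamma^*}\sigma[\Gamma]$, where $\Gamma=\alp(I)$.
\end{description}

\noindent\emph{Point rule.} This rule is absent if $L=\sft$, and requires $E\ne\emptyset$ if $L=\LQ$. Let $a$ fit $H$, and let $\tau=(H\cup\{a\},\emptyset,A',B')$. For $J\in\mathcal D$, put
\[
a^{-1}J=\{w: bw\in J\text{ for some $b$ with }a\rhd b\}.
\]
There is a \emph{move} from $(J,\rho)$ to $(J',\rho')$ with \emph{letter} $b$ if $a\rhd b$, $\vdash\rho\step{b}\rho'$,
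\[
J'=\{\eps\}\cup(a^{-1}J)\{\eps,b\},
\]
and $(J',\rho')$ is above a node in $B'$. Derive $\sigma\step{a}\tau$ if the following hold.
\begin{itemize}
\item[(P1)] There is a move from every node in $B$.
\item[(P2)] Every node in $A'$ is below the target of a move from a node in $A$, or is below $(a^{-1}J,\rho)$ for some $(J,\rho)\in A$ with $a^{-1}J\neq\emptyset$.
\item[(P3)] For every $\Dv\psi\in a$ there is $b$ with $\psi\in b$ and $a\rhd b$, such that $b$ is the letter of a move from a node in $A$, or $b\in J$ for some $(J,\rho)\in A$.
\end{itemize}

\noindent\emph{Cluster rule.} Let every type in $\Gamma$ fit $H\cup\Gamma$, and let $\tau=(H\cup\Gamma,\Gamma,A',B')$. Put $\Theta=\{b: a\rhd b\text{ for some }a\in\Gamma\}$. We say that a node $(J,\rho)$
\begin{itemize}
\item \emph{keeps} the node $(J_1,\rho)$ if either $\Gamma\subseteq E$ and $J_1=J$, or $\Delta^*J_1\subseteq J$ for some $\Delta$ covering $\Gamma$;
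\item \emph{starts} $\nu$ if either it keeps $\nu$, or $\nu=(\Delta^*,\rho_1)$, where $\Delta\subseteq\Theta$ covers $\Gamma$ and $\vdash\rho\step{\Delta}\rho_1$;
\item \emph{leads to} $\nu$ if $\nu\preceq(JI,\rho')$, where $I\subseteq\Theta^*$ and $\vdash\rho\seg{I}\rho'$.
\end{itemize}
Derive $\sigma\step{\Gamma}\tau$ if the following hold.
\begin{itemize}
\item[(C1)] Every node in $B$ starts a node that leads to a node in $B'$.
\item[(C2)] For every $\nu'\in A'$, either $\nu'$ is below a node kept by a node in $A$, or some node in $A$ starts a node that leads to $\nu'$, and $\nu'$ in turn leads to a node in $B'$.
\item[(C3)] Whenever $\Dv\psi\in a\in\Gamma$, there are $(J,\rho)\in A'$ and a letter $b\in J$ with $\psi\in b$ and $a\rhd b$.
\item[(C4)] For every $(J,\rho)\in B'$, the second component of $\rho$ covers $\Gamma$.
\end{itemize}

An application of either of the last two rules needs only finitely many premises, all about $S_{n-1}$. Once these and the witnessing nodes are listed, the side conditions are decidable. So the derivable judgements can be enumerated effectively, uniformly in $\varphi$.

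\medskip\noindent\textbf{Soundness.}
We first describe how to find points below a line $U$. Take a non-empty $\Gamma\subseteq\Sigma$ and sets $Y_a\subseteq W$, for $a\in\Gamma$. Add fresh points $x_a$ to the canonical model, with the variables in $a$ true at $x_a$, and with $R_1(x_a)=Y_a$ and $R_0(x_a)=U^\circ$. We allow two choices of $U^\circ$:
\begin{itemize}
\item the \emph{cluster case}, where $U^\circ=U\cup\{x_b:b\in\Gamma\}$;
\item the \emph{point case}, where $|\Gamma|=1$ and $U^\circ=U$, provided that $L=\kft$, or $L=\LQ$ and $\core(U)\ne\emptyset$.
\end{itemize}

\begin{lemma}\label{l:add}
Suppose that, for every $a\in\Gamma$,
\begin{itemize}
\item[\rm(E1)] for each $y\in Y_a$, the set $R_0(y)$ is contained in $R_1(U^\circ)$ and contains an $R_1$-successor of every point of $U^\circ$;
\item[\rm(E2)] $R_1(U^\circ)\subseteq R_0(Y_a)$;
\item[\rm(E3)] $a$ fits $\lambda(U)\cup\Gamma$ in the cluster case and $\lambda(U)$ in the point case, and a subformula $\Dv\psi$ is in $a$ iff $\psi\in\bigcup\lambda(Y_a)$.
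\end{itemize}
Then there are $\hat x_a\in W$ of type $a$ such that $R_1(\hat x_a)$ is the closure of $Y_a$, and $R_0(\hat x_a)$ is $U\cup\{\hat x_b:b\in\Gamma\}$ in the cluster case and $U$ in the point case.
\end{lemma}

\begin{proof}
The canonical model is a generated submodel of the extended one, and the extended $R_0$ satisfies the frame conditions of $L$. At the new points, (E1) gives (rcom) and (conf), and (E2) gives (lcom). So the set $\hat x_a$ of formulas true at $x_a$ belongs to $W$. By (E3) and induction on subformulas, its type is $a$. A closed subset of $W$ is determined by the formulas that hold somewhere in it, and this gives the description of $R_i(\hat x_a)$.
\end{proof}

\begin{lemma}\label{l:sound}
Every derivable judgement is true.
\end{lemma}

\begin{proof}
We use induction on derivations. The first four rules are immediate. For the other three, let $U\models\sigma$.

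\smallskip\emph{Loop.} Applying the premise repeatedly gives lines $U=U_0\subseteq U_1\subseteq\cdots$, all realising $\sigma$. Their limit $U'$ realises $\sigma$ by Lemma~\ref{l:states}(i). As $U$ is closed and $\lambda$ is locally constant, $\lambda(U'\setminus U)\subseteq\Gamma$. For $a\in\Gamma$ there are points $x_k\in U_{k+1}$ of type $a$ with $U_k\subseteq R_0(x_k)$. Any accumulation point of these has type $a$ and lies in $\core(U')$. So $U'\models\sigma[\Gamma]$ and $\Gamma^*\subseteq\age(\core(U'))$.

\smallskip\emph{Point rule.} Consider a move used in the rule, from $\nu$ to $(J',\rho')$ with letter $b$. Say that $y$ \emph{performs} it if $(U,R_0(y))\models\nu$, $\lambda(y)=b$ and $R_0^+(y)\models\rho'$. By induction, whenever $(U,V)\models\nu$, some $y$ with $R_0(y)=V$ performs the move. Let $Y_a$ consist of all points that perform one of these moves, and all points $y$ that are free for $U$ and satisfy $a\rhd\lambda(y)$. Then (E1) is clear, (P1) gives (E2), and (P3) gives (E3). Let $U'=U\cup\{\hat x_a\}$. We check that $U'\models\tau$.

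Suppose that $(U,V)\models(J,\rho)$ and $w\in a^{-1}J$. Then $V$ contains a chain $y_0,y_1,\dots,y_k$ such that $y_0\in Y_a$ and $w=\lambda(y_1)\dots\lambda(y_k)$. Every point of $R_1(U')$ that sees $y_0$ is free for $U'$. It follows that $(U',V)\models(a^{-1}J,\rho)$ if $a^{-1}J\ne\emptyset$. It also follows that $(U',R_0^+(y))$ realises the target of any move performed by $y$. So by (P2), all nodes in $A'$ are realised. The lines $R_0^+(y)$, for $y$ performing a move, realise nodes in $B'$. By (P1) they cover $R_1(U)\cup Y_a$, which is dense in $R_1(U')$.

\smallskip\emph{Cluster rule.} Call a cluster $D$ an \emph{anchor} if $\lambda(D)$ covers $\Gamma$, $R_0(D)\subseteq D\cup R_1(U)$, and $R_0(D)$ contains an $R_1$-successor of every point of $U$. Say that a line $V$ \emph{supports} $(J,\rho)$ if it contains an anchor, $V\models\rho$,
\[
\lambda(V\setminus R_1(U))\subseteq\Theta,\qquad\text{and}\qquad J\subseteq\age\{y\in V:y\text{ sees the points of an anchor}\}.
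\]

\begin{claim}\label{c:support}
If $(U,V)\models\nu$, then $V$ supports every node kept by $\nu$, and every node started by $\nu$ is supported by a line containing $V$. If $V$ supports $\nu$ and $\nu$ leads to $\nu'$, then a line containing $V$ supports $\nu'$.
\end{claim}

\begin{proof}
Let $\nu=(J,\rho)$ and $(U,V)\models\nu$. If $\Gamma\subseteq E$, then Lemma~\ref{l:lines}(iv) gives an anchor in $V$ seen by all free points of $V$. So $V$ supports $\nu$.

Next, let $\Delta^*J_1\subseteq J$, where $\Delta$ covers $\Gamma$. Take $w\in J_1$ and a word $v$ listing $\Delta$. For every $k$, the word $v^kw$ is in the age of the closed set of free points of $V$. By compactness, this set contains a chain for $w$, and points $z_0R_0z_1R_0\cdots$ seen by all points of that chain, such that each type in $\Delta$ occurs infinitely often among the $z_k$. Every $z_k$ sees all accumulation points of the sequence, and so these see each other. They are also free. Their cluster is therefore an anchor in $V$, seen by the chain for $w$. So $V$ supports $(J_1,\rho)$.

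If $\nu$ starts $(\Delta^*,\rho_1)$ by a premise $\rho\step{\Delta}\rho_1$, let $V_1\supseteq V$ be the line given by the truth of this premise. Its core is an anchor, and $V_1$ supports $(\Delta^*,\rho_1)$. The last statement follows directly from the truth of $\rho\seg{I}\rho'$.
\end{proof}

Let $Z$ be the union of all lines supporting a node in $B'$. By (C1) and Claim~\ref{c:support}, $R_1(U)\subseteq Z$. So by (C2) and Claim~\ref{c:support}, every node in $A'$ is supported by a line contained in $Z$. For $a\in\Gamma$, put
\[
Y_a=\{y\in Z: a\rhd\lambda(y)\text{ and $y$ sees the points of an anchor}\},\qquad Y=\bigcup_{a\in\Gamma}Y_a .
\]
Let $V\subseteq Z$ be a line containing an anchor $D$. Then
\begin{equation}\label{anchored}
\begin{gathered}
V\subseteq R_1(U)\cup Y,\quad V\text{ meets every }Y_a,\text{ and}\\
V\text{ contains an $R_1$-successor of every point of }U.
\end{gathered}
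\end{equation}
Indeed, a point of $V\setminus R_1(U)$ has its type in $\Theta$, and it sees $D$ because $R_0(D)\subseteq D\cup R_1(U)$. The other two statements hold already for $R_0(D)$.

Applying \eqref{anchored} to $R_0(y)$, for $y\in Y_a$, gives (E1). By (C4), every line supporting a node in $B'$ has a point of each $Y_a$ in its core. So $Z\subseteq R_0(Y_a)$, and (E2) follows. Condition (C3) gives (E3). Let $U'=U\cup\{\hat x_a:a\in\Gamma\}$.

By \eqref{anchored}, every line in $Z$ containing an anchor is a companion of $U'$, and its points that see an anchor are free for $U'$. So if $V\subseteq Z$ supports $\nu$, then $(U',V)\models\nu$. Since $Z$ is dense in $R_1(U')$, we conclude that $U'\models\tau$.
\end{proof}

\noindent\textbf{Completeness.}
We now show that the calculus can imitate every extension of lines of finite height.

\begin{lemma}\label{l:complete}
Let $U\subseteq U'$ be lines of height at most $n$. Put $\sigma=s_n(U)$, $\tau=s_n(U')$, $C=\core(U')$ and $\Gamma=\lambda(C)$.
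\begin{itemize}
\item[\rm(a)] If $U=R_0(x)$ and $U'=R_0^+(x)$, then $\vdash\sigma\step{\lambda(x)}\tau$.
\item[\rm(b)] If $C\ne\emptyset$ and $\lambda(U'\setminus U)\subseteq\Gamma$, then $\vdash\sigma[\Gamma]\step{\Gamma}\tau$.
\item[\rm(c)] If $C\ne\emptyset$ and $U'=U\cup C$, then $\vdash\sigma\step{\Gamma}\tau$.
\item[\rm(d)] $\vdash\sigma\seg{I}\tau$ for $I=\age(U'\setminus U)$.
\end{itemize}
\end{lemma}

Note that in (b) the order type of $U'\setminus U$ is arbitrary, and yet the whole segment is imitated by one cluster.

\begin{proof}
We prove the four items by induction on $n$, omitting the index of $s$. Let $A,B$ and $A',B'$ be the node sets of $\sigma$ and $\tau$. For $n=0$ these sets are empty, and no type in $\lambda(U')$ contains a formula $\Dv\psi$. So in that case (P1)--(P3) and (C1)--(C4) hold vacuously.

\smallskip(a) Let $a=\lambda(x)$. If $x\in U$, use idling. Otherwise $x$ is irreflexive, $C=\emptyset$, and $L\ne\sft$. If $L=\LQ$, then $U$ has a root, which by density is seen from a point of $U$, and so $\core(U)\neq\emptyset$. Thus the point rule is available.

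Suppose that $y\in R_1(x)$ and that $V'=R_0^+(y)$ is a branch of $U'$. Put $V=R_0(y)$ and $b=\lambda(y)$. We claim that
\begin{equation}\label{move}
\text{every $\nu\succeq\nu(U,V)$ has a move with letter $b$ to a node above $\nu(U',V')$.}
\end{equation}
By induction, $\vdash s(V)\step{b}s(V')$. Consider a non-empty chain $y_1,\dots,y_k$ in $V'$ of points free for $U'$. Then $y_1$ sees some $y_0\in R_1(x)$. The points $y_0,\dots,y_{k-1}$ are in $V$ and are free for $U$, and the same holds for $y_k$ unless $y_k=y$. So
\[
Q(U',V')\subseteq\{\eps\}\cup\bigl(a^{-1}Q(U,V)\bigr)\{\eps,b\}.
\]
As $\nu(U',V')$ is above a node in $B'$, \eqref{move} follows by weakening. Observe also that, by (rcom), points of $R_1(U')$ see only points of $R_1(U)$. Hence $R_0^+(y)$ is a branch of $U'$ whenever $y\in R_1(x)\setminus R_1(U)$.

For (P1), let $V$ be a branch of $U$. By (lcom), some $y'\in R_1(x)$ sees a root of $V$. Extend $R_0^+(y')$ to a branch $R_0^+(y)$ of $U'$, with $y\in R_1(x)$. Then $V\subseteq R_0(y)\subseteq R_1(U)$, so $V=R_0(y)$, and \eqref{move} applies.

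For (P2), let $V'$ be a companion of $U'$. If $V'\not\subseteq R_1(U)$, then \eqref{move} applies to its root. Otherwise $V'$ is a companion of $U$. It contains a point of $R_1(x)$, and all such points in it are free for $U$. As above, $Q(U',V')\subseteq a^{-1}Q(U,V')$. In both cases we use that the node of every companion of $U$ is below a node in $A$.

For (P3), take $y\in R_1(x)$ with $\psi\in\lambda(y)$. If $y\notin R_1(U)$, use \eqref{move}. Otherwise $y$ is free for $U$, so $\lambda(y)\in Q(U,V)$ for a branch $V$ containing $y$.

\smallskip(b), (c) We apply the cluster rule, with left state $\sigma[\Gamma]$ in (b) and $\sigma$ in (c). In both cases, the points of $R_1(U')\setminus R_1(U)$ have their types in $\Theta$. Let $V'$ be a companion of $U'$. Then $V=V'\cap R_1(U)$ is a companion of $U$.

\begin{claim}\label{c:start}
The node $\nu(U,V)$ starts a node that leads to $\nu(U',V')$. If $V'=V$, then $\nu(U,V)$ keeps a node above $\nu(U',V')$. The same holds for every node above $\nu(U,V)$.
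\end{claim}

\begin{proof}
In case (b), $\nu(U,V)$ keeps itself. Points of $V$ that are free for $U'$ are free for $U$, so $Q(U',V')\subseteq Q(U,V)\age(V'\setminus V)$. Now use (d) for $V\subseteq V'$, which holds by induction.

In case (c), apply Lemma~\ref{l:lines}(iv) to $U'$ and $V'$, obtaining $z$ and $D$. Then $\Delta=\lambda(D)$ covers $\Gamma$. Suppose first that $z\in V$, and let $J_1$ be the age of the set of points in $V$ that see $z$. These points are free for $U$, and they include $D$. So
\[
\Delta^*J_1\subseteq Q(U,V)\qquad\text{and}\qquad Q(U',V')\subseteq J_1\age(V'\setminus V).
\]
Thus $\nu(U,V)$ keeps $(J_1,s(V))$, and we finish as before.

Now suppose that $z\notin V$, and put $V_1=R_0(z)$. We have $V'\setminus V\subseteq R_1(C)$, and $z$ is a top of $V'\cap R_1(C)$. So $V_1$ is the disjoint union of $V$ and $D=\core(V_1)$, and $\Delta\subseteq\Theta$. By (c) for $V\subseteq V_1$, the node $\nu(U,V)$ starts $(\Delta^*,s(V_1))$. Points of $V'$ that are free for $U'$ see $z$, so $Q(U',V')\subseteq\Delta^*\age(V'\setminus V_1)$. Now use (d) for $V_1\subseteq V'$.

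The last statement follows by weakening.
\end{proof}

For (C1), extend a branch $V$ of $U$ to a branch $V'$ of $U'$. Then $V'\cap R_1(U)=V$ by maximality, and Claim~\ref{c:start} applies.

For (C2), it remains to show that $\nu(U',V')$ leads to a node in $B'$ when $V'\not\subseteq R_1(U)$. Extend $V'$ to a branch $V''$ of $U'$. The points of $V''\setminus V'$ see a point outside $R_1(U)$, so they are outside $R_1(U)$ and have types in $\Theta$. Also, $Q(U',V'')\subseteq Q(U',V')\age(V''\setminus V')$. So (d) for $V'\subseteq V''$ gives what we need.

Condition (C3) holds because every point of $R_1(C)$ is free for $U'$ and lies in a branch. Condition (C4) holds by Lemma~\ref{l:lines}(iii).

\smallskip(d) We may now use (a)--(c) for all lines of height at most $n$. Call a pair $X\subseteq X'$ of lines in $U'$ \emph{good} if (d) holds for it. Every pair $X\subseteq X$ is good by idling, and goodness is transitive by composition and Lemma~\ref{l:lines}(ii).

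\begin{claim}\label{c:next}
For every line $X\subsetneq U'$ there is a good pair $X\subsetneq X'$ with $X'\subseteq U'$.
\end{claim}

\begin{proof}
If $U'\setminus X$ has a top $x$, take $X'=R_0^+(x)$. Then $X'\setminus X$ is an irreflexive point or a cluster. Use (a) or (c), followed by the step rule.

Otherwise $X$ is the intersection of the lines $R_0^+(x)$, for $x\in U'\setminus X$. As $W$ has a countable base, $X$ is the intersection of a decreasing sequence $X_k$ of these lines. Since $S_n$ is a wqo, we may assume that $s(X_0)\preceq s(X_1)\preceq\cdots$, and also that $\lambda(X_k\setminus X)$ does not depend on $k$. All $X_k$ realise $s(X_0)$, so $s(X_0)\preceq s(X)$ by Lemma~\ref{l:states}. Any accumulation point of points $x_k\in X_k\setminus X$ lies in $\core(X)$. So $\lambda(X_0\setminus X)\subseteq\lambda(\core(X))$. Hence $X\subsetneq X_0$ is good by idling and weakening.
\end{proof}

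Put $U_0=U$. As long as $U_\alpha\ne U'$, obtain $U_{\alpha+1}$ from $U_\alpha$ by Claim~\ref{c:next}. At limit ordinals, take the closure of the union. Since $W$ has a countable base, this strictly increasing sequence of closed sets reaches $U'$ at a countable ordinal. We show by induction on $\beta$ that $U_\alpha\subseteq U_\beta$ is good for all $\alpha<\beta$.

The successor case follows by transitivity. Let $\beta$ be a limit, and choose $\alpha\le\alpha_0<\alpha_1<\cdots$ cofinal in $\beta$. Write $X_k=U_{\alpha_k}$. We may assume that the sets $\lambda(U_\beta\setminus X_k)$ are all equal to one non-empty set $\Delta$. Each type in $\Delta$ then occurs in $X_m\setminus X_k$ for some $m>k$, because $\lambda$ is locally constant. So after thinning the sequence, $\lambda(X_{k+1}\setminus X_k)=\Delta$ for all $k$. Accumulation points of points $x_k\in X_{k+1}\setminus X_k$ lie in $\core(U_\beta)$, and this core is disjoint from every $X_k$. Therefore
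\[
\lambda(\core(U_\beta))=\Delta\qquad\text{and}\qquad\age(U_\beta\setminus X_k)=\Delta^*.
\]
As $S_n$ is a wqo, there are $i<j$ with $s(X_i)\preceq s(X_j)$. Put $\rho=s(X_i)$. The pair $X_i\subseteq X_j$ is good, so by weakening $\vdash\rho\seg{I'}\rho$ for some $I'$ with $\alp(I')=\Delta$. The loop rule and (b) now give
\[
\vdash\rho\seg{\Delta^*}\rho[\Delta]\qquad\text{and}\qquad\vdash\rho[\Delta]\step{\Delta}s(U_\beta).
\]
So $X_i\subseteq U_\beta$ is good, and hence so is $U_\alpha\subseteq U_\beta$.
\end{proof}

Let $d$ be the nesting depth of $\Dv$ in $\varphi$. The state $s_d(\emptyset)$ is computable, since $s_0(\emptyset)=(\emptyset,\emptyset,\emptyset,\emptyset)$ and $s_{n+1}(\emptyset)=(\emptyset,\emptyset,\{(\{\eps\},s_n(\emptyset))\},\emptyset)$. We claim that $\varphi$ is satisfiable iff
\[
\vdash s_d(\emptyset)\seg{I}(H,E,A,B)\quad\text{for some $I$ and some state with }\varphi\in\textstyle\bigcup H.
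\]
The `if' direction is Lemma~\ref{l:sound}. Conversely, suppose that $\varphi$ holds at a point $w$ of the canonical model. Take $d+1$ copies of the model, numbered $0,\dots,d$. Keep $R_0$ within each copy, and let $R_1$ lead from each copy to the next one only. This is a model on a frame for $[L,\kkk]$, and $\varphi\land\Bv^{d+1}\bot\land\Bh\Bv^{d+1}\bot$ holds at copy $0$ of $w$. So this formula holds at some $x\in W$. Now apply Lemma~\ref{l:complete}(d) to $\emptyset\subseteq R_0^+(x)$.

Thus satisfiability is recursively enumerable, and Theorem~\ref{t:k} follows.
\end{proof}

\medskip
\begin{proof}[Proof of Theorem~\ref{t:hard}]
The \emph{colours} are the transitions of $S$, together with an extra symbol $\delta_0$, which we regard as ending in $q_0$. Write $\delta\mapsto\delta'$ if $\delta'$ is a transition starting in the state where $\delta$ ends. After tripling the control states, we may assume that each colour has a \emph{phase} $\ph(\delta)\in\mathbb Z_3$, and that $\delta\mapsto\delta'$ implies $\ph(\delta')=\ph(\delta)+1$. In this proof, the \emph{letters} are the messages and a new symbol $\#$, and we put
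\[
\enc(c_1\dots c_k)=c_1\#\dots c_k\#.
\]
We use the colours and letters as variables, along with $f_0,f_1,f_2,\ell,m,p$. Let $\Diamond\psi=\psi\lor\Dh\psi$ and $\Box\psi=\psi\land\Bh\psi$. Let $\varphi_S$ be the conjunction of the following formulas, for all colours $\delta$ and letters $c$:
\begin{align}
&\Box(\text{at most one colour and exactly one letter holds})\land\Diamond\Box\delta_0\land\Box(\delta_0\to\#),\label{f:init}\\
&\Box(\Dv c\to c)\land\Box(\delta\to\Bv f_{\ph(\delta)}),\label{f:letter}\\
&\Box\bigl(\delta\to\Bv(\ell\to\delta)\bigr)\land\Box\bigl(\neg\delta\to\Bv(\ell\to\neg\delta)\bigr),\label{f:colour}\\
&\Box\bigl(\delta\to\Dv(p\land\Box(\Diamond p\to\delta))\bigr)\land\Bv(\Diamond p\to\Box\ell),\label{f:mark}\\
&\Bv\Bigl(\Diamond(p\land\delta)\to\bigvee_{\delta\mapsto\delta'}\Diamond\eta_{\delta,\delta'}\Bigr),\label{f:next}\\
&\Box(\delta\land\#\to\Dv\xi_\delta)\qquad(\delta\ne\delta_0).\label{f:copy}
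\end{align}
Here, with $j=\ph(\delta)$,
\begin{align*}
\eta_{\delta,\delta'}&=\delta'\land\#\land\Diamond p\land\Box(\Diamond p\to\delta\lor\delta')\land\Box\bigl(\delta\to\Box(\Diamond p\to\delta)\bigr),\\
\xi_\delta&=\Box(\ell\to\Box\ell)\land\Box\Bigl(\neg\ell\to\neg f_{j+1}\land\bigvee_{c}c\Bigr)\land\Diamond(m\land\#\land\neg\ell\land\neg f_j\land\pi_\delta)\land\kappa_\delta .
\end{align*}
If $\delta$ reads $c$, then
\[
\pi_\delta=\Diamond\bigl(\#\land\Box(\ell\lor\neg f_j)\land\Diamond(c\land\neg\ell)\bigr),\qquad\kappa_\delta=\Box(\Diamond m\to\#).
\]
If $\delta$ writes $c$, then
\[
\pi_\delta=\top,\qquad\kappa_\delta=\Box(\Diamond m\to c\lor\#)\land\neg\Diamond\bigl(c\land\Diamond(\#\land\Diamond(c\land\Diamond m))\bigr).
\]
Formulas \eqref{f:mark} and \eqref{f:next} adapt the method of \cite{Kurucz17} for generating an infinite descending chain. Here they generate a chain of blocks, and \eqref{f:copy} compares the contents of neighbouring blocks.

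\begin{lemma}\label{l:run}
If $\varphi_S$ is satisfiable in a frame for $[\kft,\kkk]$, then $S$ does not terminate.
\end{lemma}

\begin{proof}
Passing to the reflexive closure of $R_0$ preserves the frame conditions and the truth of $\varphi_S$, so we assume that $R_0$ is reflexive. Let $\varphi_S$ hold at $r$, and put $U=R_0(r)$. The \emph{rank} of a point $x$ is the supremum, over all chains in $R_0(x)$, of the number of times the set of true colours changes along the chain. By \eqref{f:colour}, (rcom) and (conf),
\begin{equation}\label{rank}
\text{if $x\in U$, $xR_1y$ and $y\models\Box\ell$, then $x$ and $y$ have the same colours and rank.}
\end{equation}
Let $X_n$ be the set of points of rank $n$ in $U$. These points agree on colours, and they see all points of smaller rank in $U$.

We first show that each $X_n$ contains a $\#$-point and has a colour $\delta_n$, where $\delta_n\mapsto\delta_{n+1}$. For $n=0$ use \eqref{f:init}. Given $x\in X_n$, \eqref{f:mark} yields $y\in R_1(x)$ with $y\models p\land\Box(\Diamond p\to\delta_n)$. By (lcom), $y$ is seen by some $y'\in R_1(r)$, and $y'\models\Box\ell$. So $y$ has rank $n$. By \eqref{f:next}, $y'$ sees a point $z\models\eta_{\delta_n,\delta'}$ with $\delta_n\mapsto\delta'$. As $\delta'\neq\delta_n$, $y$ does not see $z$, so $z$ sees $y$. The colour changes exactly once between $z$ and $y$, so $z$ has rank $n+1$. By (rcom), $z$ has an $R_1$-predecessor in $U$. By \eqref{rank} and \eqref{f:letter}, this is a $\#$-point of colour $\delta'$ in $X_{n+1}$.

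Let $D_n$ be the set of $u\in M^*$ such that the letters along some chain in $X_n$ spell $\enc(u)$. Then $\eps\in D_n$ and $D_0=\{\eps\}$. We show that for every $u\in D_{n+1}$, the transition $\delta_{n+1}$ leads to $u$ from some word in $D_n$. It follows that $S$ has arbitrarily long computations, and so an infinite one by K\"onig's lemma.

Let $x_1,\dots,x_{2k}$ spell $\enc(u)$ in $X_{n+1}$. Put $x=x_{2k}$; if $k=0$, let $x$ be any $\#$-point of $X_{n+1}$. Write $\delta=\delta_{n+1}$ and $j=\ph(\delta)$. Take $y\in R_1(x)$ with $y\models\xi_\delta$, and $z\in R_0(y)$ witnessing its third conjunct. By (rcom), \eqref{f:init} and \eqref{f:letter}, each non-$\ell$ point of $R_0(y)$ has exactly one letter, which it shares with its $R_1$-predecessors in $U$. Take an $R_1$-predecessor $x_z\in R_0(x)$ of $z$. As $z\models\neg f_j$, the rank of $x_z$ is at most $n$. We make two observations.

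\smallskip(i) \emph{Every word spelled by non-$\ell$ points of $R_0(z)$ is spelled in $X_n$.} By (rcom), such a word is spelled by $R_1$-predecessors of these points in $R_0(x_z)$. We must show that these predecessors have rank at least $n$, so let $n>0$. By (conf), a point of $X_{n-1}$ has an $R_1$-successor $o\in R_0(y)$. Then $o\models f_{j+1}$, so $o\models\Box\ell$, and $o$ has rank $n-1$. Every non-$\ell$ point $y'\in R_0(y)$ sees $o$. So by (rcom) and \eqref{rank}, its predecessors in $U$ have rank at least $n-1$. Rank $n-1$ is excluded, because $y'\models\neg f_{j+1}$.

\smallskip(ii) \emph{No $\ell$-point of $R_0(y)$ has an $R_1$-predecessor in $X_{n+1}$.} Such a point satisfies $\Box\ell$, so it is seen by $z$ and has a predecessor in $R_0(x_z)$. Now use \eqref{rank}.

\smallskip
By (conf), there is a chain $y_1,\dots,y_{2k}$ in $R_0(y)$ with $x_iR_1y_i$. By (ii), it consists of non-$\ell$ points, and so it spells $\enc(u)$. Those $y_i$ that are not in $R_0(z)$ see $z$, and so satisfy $\Diamond m$.

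Suppose that $\delta$ writes $c$. By $\kappa_\delta$, at most one of $y_1,y_3,\dots,y_{2k-1}$ is outside $R_0(z)$, and then it is the last one and has letter $c$. The others spell a word $u'$ with $u\sqsubseteq u'c$. Using $z$ for the final $\#$, we get $u'\in D_n$ from (i).

Suppose that $\delta$ reads $c$. By $\kappa_\delta$, all of $y_1,\dots,y_{2k-1}$ are in $R_0(z)$. By $\pi_\delta$, there are points with $zR_0z'R_0z''$ such that $z'\models\#\land\Box(\ell\lor\neg f_j)$ and $z''\models c\land\neg\ell$. Then $z'\models\neg\ell$ as well. If $k>0$, then $y_1\models f_j\land\neg\ell$, so $y_1$ sees $z'$, and the chain $z'',z',y_1,\dots,y_{2k-1},z$ spells $\enc(cu)$. If $k=0$, then $z'',z'$ does. By (i), $cu\in D_n$.
\end{proof}

\begin{lemma}\label{l:model}
If $S$ does not terminate, then $\varphi_S$ is satisfiable in a frame for $[\sft,\kkk]$.
\end{lemma}

\begin{proof}
Take an infinite computation, with transitions $\delta_1,\delta_2,\dots$ and channel contents $u_0=\eps,u_1,\dots$. We write $x\le x'$ for $x'R_0x$, and list linear orders in increasing order. Variables are false unless stated otherwise. Let $U$ be the linear order
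\[
X_0,\ X_1,\ X_2,\ \dots,\ r,
\]
where $X_n$ is a finite block of colour $\delta_n$ spelling $\#\enc(u_n)$, and $r$ has the letter $\#$. Only points of $U$ will have $R_1$-successors.

For each $n$, add a copy of $U$ with the same colours and letters, and let $R_1$ send each point to its copy. Make $\ell,f_0,f_1,f_2$ true throughout the copy, and $p$ true on its block $X_n$. These copies take care of \eqref{f:mark} and \eqref{f:next}.

For each $n$ we also add a finite linear order $T_n$. If $\delta_{n+1}$ writes $c$ and $u_{n+1}$ ends with $c$, let $X''$ consist of the last two points of $X_{n+1}$. Otherwise let $X''=\emptyset$. Put $X'=X_{n+1}\setminus X''$. Then $T_n$ is
\[
o_0,\dots,o_n,\quad P,\quad\text{a copy of }X',\quad z,\quad e,\quad\text{a copy of }X''.
\]
Here $P$ consists of two points spelling $c\#$ if $\delta_{n+1}$ reads $c$, and is empty otherwise. Copied points keep their letters. We make $\ell$ and $\delta_k$ true at $o_k$, $\#$ true at $z$ and $e$, and $m$ true at $z$.

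Let $h$ send the points of $X_k$ to $o_k$, for $k\le n$, and the points of $X_{n+1}$ to their copies. Since $\delta_{n+1}$ leads from $u_n$ to $u_{n+1}$, there is a weakly monotone, letter-preserving map $g$ into $X_n$ from the segment consisting of $P$, the copy of $X'$, and $z$. Extend $g$ to $T_n$ by $g(o_k)=\min X_k$, $g(e)=\min X_{n+1}$, and $g(h(x))=x$ for $x\in X''$. Both $g$ and $h$ are weakly monotone. Put in $R_1$ all pairs $(x,h(x))$ and $(g(y),y)$, and the pairs $(x,e)$ for $\#$-points $x\in X'$. Each of these pairs $(x,y)$ satisfies
\[
h(x)\le y\qquad\text{and}\qquad g(y)\le x,
\]
which gives (conf) and (rcom) for them. Make $f_i$ true at $y\in T_n$ iff $y$ has an $R_1$-predecessor whose colour has phase $i$.

To obtain (lcom), add for each $y\in T_n$ a point $y^*$ that sees only itself and the points $y'\le y$. Make just $f_0,f_1,f_2$ true at $y^*$, and put $xR_1y^*$ for all $x\in U$ with $x\ge g(y)$. Now (lcom) holds, and so does (rcom). For (conf), suppose that $xR_1y^*$ and $x'\le x$. Either $x'\ge g(y)$ and $x'R_1y^*$, or $h(x')\le h(g(y))\le y$.

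So we have a frame for $[\sft,\kkk]$, and \eqref{f:init}--\eqref{f:next} hold at $r$ by construction. For \eqref{f:copy}, let $x\in X_{n+1}$ be a $\#$-point. Then $\xi_{\delta_{n+1}}$ holds at $e$ if $x\in X'$, and at $h(x)$ if $x\in X''$. Indeed, the non-$\ell$ points of $T_n$ have predecessors only in $X_n\cup X_{n+1}$, the points of $P\cup\{z\}$ have predecessors only in $X_n$, and the points of $T_n$ satisfying $\Diamond m$ spell $\#\#$ or, if $X''\neq\emptyset$, $\#\#c\#$.
\end{proof}

As $[\kft,\kkk]$ is Kripke complete, Lemmas~\ref{l:run} and~\ref{l:model} prove Theorem~\ref{t:hard}.
\end{proof}

\medskip
\begin{proof}[Proof of Theorem~\ref{t:sfive}]
Taking reflexive closures of $R_0$ shows that replacing $\Dh\psi$ by $\psi\lor\Dh\psi$ reduces $[\sft,\sfive]$ to $[\kft,\sfive]$. So let $L$ be $\kft$ or $\LQ$. As in \cite{HWZ00}, we express the existence of a quasimodel in monadic second-order logic. Unlike in the product case, each run has its own flow of time.

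Fix $\varphi$. A \emph{quasistate} is a non-empty set $q$ of types such that, for all $a\in q$ and all subformulas $\Dv\psi$, we have $\Dv\psi\in a$ iff $\psi\in\bigcup q$. Consider a countable transitive frame $(T,R)$ in which any two distinct points are comparable, with a quasistate $q(t)$ for each $t\in T$. A \emph{run} consists of
\begin{itemize}
\item a countable rooted strict linear order $V$ that is a frame for $L$;
\item a p-morphism $f$ from $V$ into $(T,R)$;
\item types $\mu(v)\in q(f(v))$, each fitting the set of types of the successors of $v$.
\end{itemize}
The \emph{label} of $v$ is $(f(v),\mu(v))$, and $v$ lies \emph{over} $f(v)$. We call $(T,R,q)$ a \emph{quasimodel} if $\varphi$ occurs in a type in some $q(t)$ and, for all $t\in T$ and $a\in q(t)$,
\begin{itemize}
\item[(Q1)] some run has its root labelled $(t,a)$;
\item[(Q2)] whenever $t'Rt$, some run has its root over $t'$ and another point labelled $(t,a)$.
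\end{itemize}

\begin{lemma}\label{l:quasi}
The formula $\varphi$ is satisfiable in a frame for $[L,\sfive]$ iff it has a quasimodel.
\end{lemma}

\begin{proof}
Suppose that $\varphi$ holds at $r$ in a model on such a frame. By L\"owenheim--Skolem, we may take the model to be countable. Let $T$ consist of the $R_1$-classes meeting $R_0^+(r)$, and put $q(t)=\lambda(t)$. Let $tRt'$ iff some point of $t$ sees a point of $t'$; by (conf), every point of $t$ then does. For $x\in t\in T$, replace each cluster in $R_0(x)$ by a copy of $\mathbb Q$ in which every point of the cluster is represented densely, and put a copy of $x$ in front as the root. With the inherited classes and types, this is a run. Such runs give (Q1). They give (Q2) as well, since if $t'Rt$ then by (lcom) every point of $t$ is seen by a point of $t'$.

Conversely, given a quasimodel, take the runs, up to isomorphism, as points. Let $w$ see the runs generated by its non-root points. Let $wR_1w'$ iff their roots lie over the same element of $T$. The $R_0$-subframe generated by $w$ is a p-morphic image of the order of $w$, so $R_0$ validates $L$. Conditions (rcom) and (conf) hold because a run with its root over $t$ has non-root points over exactly the $R$-successors of $t$.

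For (lcom), let $wR_0uR_1u'$, and let $(t,a)$ be the label of the root of $u'$. By (Q2), some $w'\in R_1(w)$ has a non-root point $v$ labelled $(t,a)$. Replace the part of $w'$ generated by $v$ with $u'$. Both parts have $f$-image $\{t\}\cup R(t)$. For a subformula $\Dh\psi$, either part contains $\psi$ in some type iff $\psi\in a$ or $\Dh\psi\in a$. So the result is a run. It is an $R_1$-successor of $w$, and it sees $u'$.

Evaluate the variables according to the types of the roots. By (Q1) and induction, a subformula of $\varphi$ holds at a run iff it is in the type of its root. So $\varphi$ is satisfied.
\end{proof}

Identifying points of $T$ that lie in the same cluster and have the same quasistate preserves (Q1) and (Q2). So we may regard $T$ as a countable linear order of \emph{blocks}. Each block is an irreflexive point, described by a quasistate, or a cluster, described by a set of quasistates. There are finitely many possible descriptions.

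Represent the blocks by the maximal convex subsets of a set $X\subseteq\mathbb Q$, required to be infinite, and their descriptions by monadic predicates. Every countable linear order embeds in each such subset. So a run can be represented by a subset of $X$, with monadic predicates giving $q(f(v))$ and $\mu(v)$. The value $f(v)$ is determined by $q(f(v))$ and the convex subset containing $v$. Being a run is then a first-order condition on the predicates, and the existence of a quasimodel is a monadic second-order sentence about $(\mathbb Q,<)$, computable from $\varphi$. The monadic second-order theory of $(\mathbb Q,<)$ is decidable \cite{Rabin69}, so Theorem~\ref{t:sfive} follows from Lemma~\ref{l:quasi}.
\end{proof}

\section{Discussion and open problems}\label{disc}

(I) The mosaic procedures for the products $L\times\kkk$ \cite{Wolter00,gkwz03} are primitive recursive. So by Theorem~\ref{t:hard}, there is no primitive recursive reduction of $[L,\kkk]$ to $L\times\kkk$, in contrast with the case of $[\diff,\diff]$ \cite{Hampson18}. The procedure of Theorem~\ref{t:k} searches in parallel for a proof and for a certificate of satisfiability, and we have not derived any \emph{upper bound} from it. What is the exact complexity of $[L,\kkk]$? Does it grow with the nesting depth of $\Dv$, as the nesting of the orders $S_n$ suggests?

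\smallskip
(II) Lemma~\ref{l:add} uses that the axioms of $L$ survive the addition of a cluster. This fails for the \emph{non-canonical} logics $\mathbf{GL.3}$ and $\mathsf{Log}(\omega,<)$. So our proof does not settle the questions in \cite{Kurucz17} about their commutators with $\kkk$. Transitivity is essential too, and we do not know whether $[\mathbf{K3},\kkk]$ is decidable, where $\mathbf{K3}$ is the logic of all weakly connected frames.

\smallskip
(III) As for \emph{other second components}, replacing $\Dv\psi$ by $\psi\lor\Dv\psi$ reduces $[L,\mathbf T]$ to $[L,\kkk]$, since the reflexive closure of $R_1$ preserves commutativity and confluence. So $[L,\mathbf T]$ is decidable for our three logics $L$. Symmetry is a different matter: adding a point below a line then gives new $R_1$-successors to old points. Is $[\kft,\mathbf{KB}]$ decidable?

\end{document}
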